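\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathcal S}
\newcommand{\MM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Negative moments of the smallest singular value under H\"older continuous designs: Sharp exponents and universality at every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected risk of least squares and the moments of the condition number depend on the lower tail of the smallest singular value at arbitrarily small scales. The standard estimates for sub-Gaussian matrices contain an additive exponential term and do not reach these scales. Let $X$ be an $n\times p$ matrix with i.i.d.\ standardized sub-Gaussian entries, and let $\alpha$ be the small-ball exponent of their linear combinations. For $0<\beta<\alpha$ and large $n$, we prove that
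\[
\PP\big(s_{\min}(X)\le\eps(\sqrt n-\sqrt{p-1})\big)\le (C\eps)^{\min\{n-p+1,\,\beta n\}}
\]
for all $p\le n$ and all $\eps>0$. The exponent $\alpha$ is positive exactly when the distribution function of the entries is H\"older continuous, so their law may be singular. The critical order of the negative moments is $(\min\{1-\gamma,\alpha\}+o(1))n$ when $p\to\infty$ and $p/n\to\gamma$. For $\gamma>1-\alpha$ it equals the Gaussian value $n-p+1$ exactly. We also show that H\"older continuity is necessary and sufficient for Edelman's law to hold with vanishing relative error at all scales. The same condition characterizes when the Gaussian risk formula $p/(n-p-1)$ holds asymptotically, uniformly in $p\le n-2$. The proofs rest on a sum--product estimate.
\end{abstract}

\section{Introduction}

Let $X\in\RR^{n\times p}$, with $p\le n$, be a data matrix whose entries are i.i.d.\ with mean zero and variance one, and put $m=n-p+1$. Many statistical procedures invert the Gram matrix $X^\top X$. Their average performance is therefore governed by negative moments of the smallest singular value $s_{\min}(X)$, or by moments of the condition number $\kappa(X)$. These moments depend on $\PP(s_{\min}(X)\le\eps)$ as $\eps\to0$ with the dimensions held fixed.

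For Gaussian entries this probability is of order $\eps^m$; see \cite{Edelman,CD}. For sub-Gaussian entries, Rudelson and Vershynin \cite{RV08,RV09} proved that
\begin{equation}\label{eq:RV}
\PP\big(s_{\min}(X)\le\eps(\sqrt n-\sqrt{p-1})\big)\le(C\eps)^m+e^{-cn}.
\end{equation}
In the square case, Tao and Vu \cite{TV} showed that Edelman's Gaussian limit law is universal. Sah, Sahasrabudhe and Sawhney \cite{SSS} obtained this law up to a factor $1+o(1)$ and an exponentially small additive error. For sign matrices, the Spielman--Teng bound $\eps+e^{-cn}$ was recently proved in \cite{HC,Gong}. Because of their additive terms, none of these results implies that a single negative moment is finite. Sarkar, Khare and Srivastava \cite{SKS} examined this gap. They bounded the moments for Gaussian designs with $p/n$ away from one, and constructed a continuous sub-Gaussian law for which they are all infinite. They asked whether a density assumption would remove the obstruction caused by the exponential term.

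Two kinds of estimates without an additive term are closest to this paper. Tikhomirov \cite{Tik1} obtained a linear bound for square matrices, under assumptions on the densities of low-dimensional marginals of the rows. Mourtada \cite{Mourtada} assumed only a polynomial small-ball condition on the rows, and bounded negative moments of order proportional to $n$ when $n$ is a large multiple of $p$. Neither result covers a nearly square matrix whose entries have a singular law. If the distribution function is H\"older continuous of order $a$, conditioning on all but $m$ entries of a column gives the exponent $am$. One might therefore expect rough laws to produce heavier tails than the Gaussian law.

We show that they do not, unless the matrix is sufficiently tall. Let $\alpha\in[0,1]$ be the small-ball exponent of Definition~\ref{def:alpha}. Theorem~\ref{thm:main} replaces the right-hand side of \eqref{eq:RV} by $(C\eps)^{\min\{m,\beta n\}}$, for any $0<\beta<\alpha$. Theorem~\ref{thm:moments} shows that this exponent is asymptotically sharp for every law. The critical order of the negative moments thus has a phase transition at $p/n=1-\alpha$. Above the transition it is exactly $m$, even if the entries are supported on a Cantor set of very small dimension.

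The method also gives exact asymptotics. By Theorem~\ref{thm:edelman}, Edelman's law holds with relative error $o(1)$ uniformly over all scales. By Theorem~\ref{thm:ols}, the expected risk of least squares is asymptotic to its Gaussian value all the way up to $p=n-2$. Proposition~\ref{prop:iff} shows that each of these conclusions holds if and only if the distribution function of the entries is H\"older continuous of some positive order. To our knowledge, neither these conclusions nor the exponent $m$ were known for general H\"older laws.

The main ingredient is an integrability theorem for the density of a linear combination of the entries, regarded as a function of the coefficients (Proposition~\ref{prop:proj}). We derive it from the Fourier decay theorem of Orponen, de Saxc\'e and Shmerkin \cite{OSS}, which sharpens a theorem of Bourgain \cite{Bourgain}. Some input of this kind is to be expected, since the square case of Theorem~\ref{thm:main} already implies that $\RR$ has no Borel subfield of intermediate dimension.

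Section~\ref{sec:notation} fixes the notation. The tail bound, the critical moments and the limit law are established in Section~\ref{sec:main}. Section~\ref{sec:app} treats least squares and gradient descent. Section~\ref{sec:lim} discusses necessity of the hypothesis and the role of sum--product estimates. Two auxiliary lemmas are proved in the appendix.

\subsection{Notation and definitions}\label{sec:notation}

Throughout, $\xi$ is a real sub-Gaussian random variable with mean zero and variance one, $\xi'$ is an independent copy, and $\phi(t)=\EE e^{it\xi}$. The matrix $X$ and the vector $x$ have independent entries distributed as $\xi$; the dimension of $x$ will be clear from the context. Constants $c,C>0$ may change from line to line. They may depend on the law of $\xi$ and on parameters that have been fixed, but never on $n$, $p$ or $\eps$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $B^+$ for the pseudo-inverse, and $P_E$ for the orthogonal projection onto $E$. The condition number is $\kappa(X)=\|X\|/s_{\min}(X)$. The vector $v_J$ is obtained from $v$ by setting the coordinates outside $J$ to zero. The uniform probability measure on the unit sphere $\Sph^{p-1}$ is denoted by $\sigma$. The concentration function of a real random variable is $Q(Z,\eps)=\sup_z\PP(|Z-z|\le\eps)$.

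For a random vector $Z$ in $\RR^d$, let $\MM(Z)$ be the essential supremum of its density, with $\MM(Z)=\infty$ if there is no density. Bobkov and Chistyakov \cite{BC} proved that independent random vectors in $\RR^d$ satisfy
\begin{equation}\label{eq:BC}
\MM(Z_1+\dots+Z_\ell)^{-2/d}\ge e^{-1}\sum_{i=1}^\ell\MM(Z_i)^{-2/d}.
\end{equation}

We use the following standard facts; see \cite{Vershynin,RV09}. Each moment of $\ip xv$ for $|v|\le1$, of $|x|/\sqrt p$ for $x\in\RR^p$, and of $\|X\|/\sqrt n$ is bounded independently of the dimensions. For $\eps\le1$, every subset of $\Sph^{p-1}$ has an $\eps$-net of size at most $C^p\eps^{1-p}$. In particular, a cap of Euclidean radius $\eps$ has measure at least $c^p\eps^{p-1}$. A ball of radius $\sqrt p$ in $\RR^l$ has volume at most $C^p$ if $l\le p$, and at least $2^p$ if $l=p$.

\section{Main results}\label{sec:main}

Regularity will be measured by the best exponent in the small-ball condition used in \cite{Mourtada}.

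\begin{definition}[Small-ball exponent]\label{def:alpha}
Let $\alpha$ be the supremum of all $a\ge0$ such that, for every $p$, there is $K_p<\infty$ with
\begin{equation}\label{eq:SB}
\PP(|\ip xv|\le\eps)\le K_p\,\eps^a\qquad(v\in\Sph^{p-1},\ \eps>0).
\end{equation}
\end{definition}

The next lemma collects its basic properties. The proof is in Appendix~\ref{app:alpha}.

\begin{lem}\label{lem:alpha}
We have $\alpha\le1$. If the distribution function of $\xi$ is H\"older continuous of order $a$, then $\alpha\ge a$. Conversely, let $0<a<\alpha$. Then the distribution function is H\"older continuous of order $a/2$, the constant in \eqref{eq:SB} can be chosen independently of $p$, and
\begin{equation}\label{eq:L2}
Q(\xi-\xi',\eps)\le C\eps^a,\qquad \int_\RR|\phi(t)|^2e^{-(t-t_0)^2/(2T^2)}\,dt\le CT^{1-a}
\end{equation}
for all $\eps,T>0$ and $t_0\in\RR$.
\end{lem}

In this section and the next we assume that $\alpha>0$. Then $\xi$ has no atoms, so every submatrix of $X$ has full rank almost surely.

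\begin{thm}[Lower tail without an additive term]\label{thm:main}
For every $\beta\in(0,\alpha)$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $1\le p\le n$ and $\eps>0$,
\[
\PP\big(s_{\min}(X)\le\eps(\sqrt n-\sqrt{p-1})\big)\le(C\eps)^{\min\{n-p+1,\,\beta n\}}.
\]
\end{thm}

We first describe the plan. Let $D(v)$ be, roughly, the density of $\ip xv$ at zero. A volume argument bounds $\PP(s_{\min}(X)\le\eps\sqrt n)$ by $C^n\eps^m\int D^n\,d\sigma$. Since $n\le p/(1-\beta)$ is equivalent to $n-p\le\beta n$, we need $D$ to be integrable to the power $p/(1-\beta)$. The classical $L^2$ method for projections, as in \cite{PS}, stops near the power $\alpha p/(1-\alpha)$. We reach the required power first in a fixed dimension and for coefficients of similar size, and then in general. A second argument removes the factor $C^n$ for nearly square matrices.

The fixed-dimensional estimate is the only place where sum--product theory enters. It is proved in Appendix~\ref{app:block}.

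\begin{lem}[Coefficients of similar size]\label{lem:block}
For every $b\in(0,\alpha)$ there are an integer $k$ and a constant $C$ such that, with $q=k/(1-b)$, for all $h\in(0,1)$,
\[
\int_{\{u\in\RR^k:\ h\le|u_i|\le1\text{ for all }i\}}\MM(\ip xu)^q\,du\le(C/h)^q.
\]
\end{lem}

It is convenient to rescale the rows. For $x\in\RR^p$ and $v\in\Sph^{p-1}$, put
\[
\omega(x)=1+\frac{|x|}{\sqrt p},\qquad\tilde x=\frac{x}{\omega(x)},\qquad D(v)=\sup_{\eps>0}\frac{\PP(|\ip{\tilde x}v|\le\eps)}{\eps},
\]
so that $|\tilde x|\le\sqrt p$. Suppose that $\PP(|Y|\le r)\le Cr^a$ for all $r>0$, and that $V\ge1$ has bounded moments of every order. Whatever the dependence between $Y$ and $V$, for $0<b<a\le1$ we have
\begin{equation}\label{eq:weight}
\EE\big[V\one\{|Y|\le sV\}\big]\le Cs^b\qquad(s>0).
\end{equation}
Indeed, let $s\le1$ and $\eta=(a-b)/(1+a)$. The event $V\le s^{-\eta}$ contributes at most $Cs^{-\eta+a(1-\eta)}=Cs^b$, and its complement contributes at most $s\,\EE V^{1+1/\eta}$. In particular, Lemma~\ref{lem:alpha} gives, for every $b\in(0,\alpha)$,
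\begin{equation}\label{eq:SBtilde}
\PP(|\ip{\tilde x}v|\le\eps)\le C\eps^b\qquad(v\in\Sph^{p-1},\ \eps>0).
\end{equation}

\begin{prop}[Integrability of projected densities]\label{prop:proj}
For every $\beta\in(0,\alpha)$ there are $C$ and $p_0$ such that
\[
\|D\|_{L^{p/(1-\beta)}(\sigma)}\le C\qquad(p\ge p_0).
\]
\end{prop}

\begin{proof}
Fix $b\in(\beta,\alpha)$, take $k$ from Lemma~\ref{lem:block}, and put $\chi=1/(1-b)$. Choose an integer $N\ge8$ such that
\[
\chi':=\chi(1-\chi/N)(1-3/N)>1/(1-\beta).
\]
Let $p\ge3N^2k$, $\lambda>1$ and $h=\lambda^{-\chi/N}$. We work in the shell $\{v:p/(4N)\le|v|^2\le p/N\}$, whose volume is at least $N^{-p/2}$.

Label an index $i$ as \emph{large} if $|v_i|>1$, as \emph{tiny} if $|v_i|\le h^N=\lambda^{-\chi}$, and as of \emph{type} $j$ if $h^{j+1}<|v_i|\le h^j$, where $0\le j<N$. There are at most $p/N$ large indices. Cut the indices of each type, in increasing order, into blocks of size $k$. At most $Nk\le p/N$ indices are left over. Call a block $J$ of type $j$ \emph{good} if
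\[
\MM(\ip x{v_J})\le\lambda s^{-b},\qquad\text{where }s=h^j,
\]
and \emph{bad} otherwise. Call $v$ \emph{exceptional} if it has fewer than $p/(Nk)$ good blocks.

\smallskip\noindent\emph{Volume of the exceptional set.}
Write $v_J=su$. If $J$ is bad, then $\MM(\ip xu)>\lambda s^{1-b}$. By Lemma~\ref{lem:block} and Markov's inequality, the bad values of $v_J$ have $k$-dimensional volume at most
\[
s^k(C/h)^{k\chi}(\lambda s^{1-b})^{-k\chi}=\big(C/(h\lambda)\big)^{k\chi}.
\]
A tiny coordinate ranges over an interval of length $2\lambda^{-\chi}\le2(h\lambda)^{-\chi}$. For an exceptional vector, at least $(1-3/N)p$ indices are tiny or lie in bad blocks. The large coordinates lie in a ball of radius $\sqrt p$, and all others lie in $[-1,1]$. There are at most $(2N+4)^p$ choices of the labels and of the set of bad blocks. Since $h\lambda=\lambda^{1-\chi/N}\ge1$, the exceptional set has volume at most $C^p\lambda^{-\chi'p}$.

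\smallskip\noindent\emph{The remaining vectors.}
Suppose that $v$ is not exceptional. Some type, with scale $s$, has at least $p/(N^2k)$ good blocks. From these, form disjoint index sets $J_1,J_2,J_3$, each a union of $\lfloor p/(3N^2k)\rfloor$ blocks. Let $J_0$ be the set of all other indices, and put
\[
Y=\ip x{v_{J_0}}/|v|,\qquad Z_l=\ip x{v_{J_l}}/|v|,\qquad\omega_l=\omega(x_{J_0\cup J_l})\qquad(l=1,2,3).
\]
By \eqref{eq:BC}, $\MM(Z_l)\le C\lambda s^{-b}$. Moreover, $|v_{J_1\cup J_2\cup J_3}|^2\le s^2p/N^2\le s^2|v|^2/2$. Hence $Z_l/s$ has bounded moments, and $\PP(|Y|\le r)\le Cr^a$ for any fixed $a\in(b,\alpha)$.

Let $\eps\le s$, and suppose that $|Y+Z_1+Z_2+Z_3|\le\eps\,\omega(x)$. Choose $i$ maximizing $|Z_i|$ and $j$ maximizing $\omega_j$, and set $V_{ij}=3\omega_j+3|Z_i|/s$. Then
\[
|Y+Z_1+Z_2+Z_3|\le\eps V_{ij},\qquad|Y|\le sV_{ij}.
\]
For each fixed pair $(i,j)$, pick $l\in\{1,2,3\}\setminus\{i,j\}$. Neither $Y$ nor $V_{ij}$ involves the coordinates in $J_l$. Integrating over those coordinates first and then using \eqref{eq:weight}, we obtain
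\[
\PP\big(|\ip{\tilde x}{v/|v|}|\le\eps\big)\le C\eps\lambda s^{-b}\sum_{i,j}\EE\big[V_{ij}\one\{|Y|\le sV_{ij}\}\big]\le C\lambda\eps.
\]
For $\eps>s$, the same bound follows from \eqref{eq:SBtilde}, because $\eps^{b-1}\le s^{b-1}\le\lambda$. Thus $D(v/|v|)\le C\lambda$.

Dividing by the volume of the shell and enlarging $C$, we conclude that $\sigma(D>\lambda)\le(C/\lambda)^{\chi'p}$ for all $\lambda>0$. Since $\chi'>1/(1-\beta)$, integration of this tail completes the proof.
\end{proof}

We next pass from uniformly random directions to the kernel of a random matrix. Transfers of this kind are familiar for discrete laws, where they reach exponentially small scales; see the inversion of randomness in \cite{Tik2} and the Fourier averaging in \cite{HSW,Gong}. Proposition~\ref{prop:proj} allows us to include all frequencies. For $I\subseteq\{1,\dots,n\}$ and $\theta\in\RR^n$, write $\Phi_I(\theta)=\prod_{i\in I}|\phi(\theta_i)|$.

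\begin{prop}[Fourier integrability on a random kernel]\label{prop:kernel}
For every $N\ge1$ there are $c_0>0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le d\le c_0n$ and $\#I\ge n/N$. If $E$ is the orthogonal complement of $n-d$ independent copies of $x\in\RR^n$, then
\[
\EE\int_E(1+|\theta|)^4\,\Phi_I(\theta)\,d\theta\le C^d.
\]
\end{prop}

\begin{proof}
Put $\beta=\alpha/2\le1/2$. Let $A$ be the matrix whose rows are the $n-d$ rescaled vectors $\tilde x$. Then $E=\ker A$, and $\det(AA^\top)^{1/2}\le n^{(n-d)/2}$ by Hadamard's inequality. Let $g\ge0$ be lower semicontinuous. Substituting $\theta=\theta_0+A^+y$ with $\theta_0\in E$ and applying Fatou's lemma gives
\[
\int_Eg\le n^{(n-d)/2}\liminf_{\eps\to0}\,(2\eps)^{-(n-d)}\int_{\RR^n}g(\theta)\one\{\|A\theta\|_\infty\le\eps\}\,d\theta.
\]
Take expectations and use Fatou's lemma again. In the polar coordinates $\theta=t\sqrt n\,v$ we have $d\theta=\varkappa_nt^{n-1}\,dt\,d\sigma(v)$ with $1\le\varkappa_n\le C^n$. Independence of the rows, H\"older's inequality and Proposition~\ref{prop:proj} now give the Kac--Rice type bound
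\begin{align}
\EE\int_Eg&\le C^n\int_0^\infty t^{d}\int g(t\sqrt n\,v)D(v)^{n-d}\,d\sigma(v)\,\frac{dt}t\notag\\
&\le C^n\int_0^\infty t^{d}\Big(\int g(t\sqrt n\,v)^{1/\beta}\,d\sigma(v)\Big)^{\beta}\frac{dt}t.\label{eq:KR}
\end{align}

\smallskip\noindent\emph{High frequencies.}
For $T\ge1$, \eqref{eq:L2} yields
\[
\int_{|\theta|\le2T\sqrt n}\Phi_I^2\le e^{2n}\int_{\RR^n}\Phi_I(\theta)^2e^{-|\theta|^2/(2T^2)}\,d\theta\le C^nT^{\,n-\beta n/N}.
\]
Consequently,
\[
\int_T^{2T}\!\int\Phi_I(t\sqrt n\,v)^2\,d\sigma(v)\,\frac{dt}t\le C^nT^{-\beta n/N}.
\]
Apply \eqref{eq:KR} to $g=(1+|\theta|)^4\Phi_I\one\{|\theta|>T_0\sqrt n\}$. Since $\Phi_I^{1/\beta}\le\Phi_I^2$, Jensen's inequality on each dyadic range gives
\[
\EE\int_Eg\le C^n\sum_{j\ge0}(2^jT_0)^{\,d+4-\beta^2n/N}.
\]
Take $c_0=\beta^2/(3N)$. For large $n$ the exponent is at most $-\beta^2n/(2N)$, so the right-hand side is at most one when $T_0$ is a large constant. Fix such a $T_0$.

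\smallskip\noindent\emph{Low frequencies.}
For $\rho\le1$, let $\mathcal C(I,\rho)$ be the open set of $v\in\Sph^{n-1}$ such that $|v_i|<\rho/\sqrt n$ for at least a quarter of the indices $i\in I$. Estimating the volume of the corresponding cone in the ball of radius $\sqrt n$ gives
\begin{equation}\label{eq:comp}
\sigma(\mathcal C(I,\rho))\le C^n\rho^{\#I/4}.
\end{equation}
By \eqref{eq:KR}, the frequencies with $0<|\theta|<2T_0\sqrt n$ and $\theta/|\theta|\in\mathcal C(I,\rho)$ contribute at most $C^n\rho^{\beta n/(4N)}$ to the expectation. This is at most one when $\rho$ is a small constant.

Finally, let $0<|\theta|\le T_0\sqrt n$ and $\theta/|\theta|\notin\mathcal C(I,\rho)$. At least half of the indices $i\in I$ satisfy
\[
\rho|\theta|/\sqrt n\le|\theta_i|\le2|\theta|\sqrt{N/n}\le2T_0\sqrt N.
\]
Since $\xi$ has variance one and no atoms, $|\phi(u)|\le e^{-cu^2}$ for $|u|\le2T_0\sqrt N$. Therefore $\Phi_I(\theta)\le e^{-c|\theta|^2}$, and these frequencies contribute at most $C^d$.
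\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $b\in(\beta,\alpha)$ and put $q=p/(1-b)$. We may assume that $\eps\le1$.

\smallskip\noindent\emph{A volume bound.}
Let $\Omega\subseteq\Sph^{p-1}$ be closed, and let $\Omega^\eps$ be its closed $\eps$-neighbourhood in the sphere. The matrix $\tilde X$ of rescaled rows satisfies $\|\tilde X\|_F^2\le np$. Suppose that $|Xv_0|\le\eps\sqrt n$ for some $v_0\in\Omega$. By rotational symmetry about $v_0$, the mean of $|\tilde Xv|^2$ over the cap $|v-v_0|\le\eps$ is at most
\[
\eps^2n+\eps^2np/(p-1)\le3\eps^2n.
\]
For $p=1$ the cap is a point, and the bound $3\eps^2n$ still holds. Jensen's inequality gives
\[
\int_{\Omega^\eps}\exp(-|\tilde Xv|^2/\eps^2)\,d\sigma(v)\ge c^n\eps^{p-1}.
\]
On the other hand, $\EE\exp(-\ip{\tilde x}v^2/\eps^2)\le C\min\{\eps D(v),\eps^b\}$ by \eqref{eq:SBtilde} and the definition of $D$. Markov's inequality and independence of the rows imply
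\begin{equation}\label{eq:vol}
\PP\Big(\min_{v\in\Omega}|Xv|\le\eps\sqrt n\Big)\le C^n\eps^{1-p}\int_{\Omega^\eps}\min\{\eps D(v),\eps^b\}^n\,d\sigma(v).
\end{equation}

Take $\Omega=\Sph^{p-1}$ and apply Proposition~\ref{prop:proj} with $b$ in place of $\beta$. If $p\ge p_0$ and $n\le q$, the right-hand side is at most $C^n\eps^m$. If $p\ge p_0$ and $n>q$, bound the integrand by $(\eps D)^q\eps^{b(n-q)}$ to obtain $C^n\eps^{bn+1}$. If $p<p_0$, bound it by $\eps^{bn}$ to obtain $C^n\eps^{bn-p_0}$. Hence, for large $n$,
\begin{equation}\label{eq:crude}
\PP(s_{\min}(X)\le\eps\sqrt n)\le C^n\eps^{\min\{m,\beta n\}}.
\end{equation}
This proves the theorem when $m\ge c_1n$, for any fixed $c_1>0$.

From now on let $m<c_1n$. Choose $c_1$ so small that $m\le p/8$, $n/q\le1-b/2$ and $2m\le c_0n$, where $c_0$ comes from Proposition~\ref{prop:kernel} with $N=1$. Since $\sqrt n-\sqrt{p-1}\le m/\sqrt n$, it is enough to bound $\PP(s_{\min}(X)\le\eps m/\sqrt n)$ by $(C\eps)^m$. We use the splitting of the sphere, the reduction to a smaller matrix and the decoupling idea of \cite{RV09}.

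\smallskip\noindent\emph{Vectors with many small coordinates.}
Let $\Omega$ consist of the unit vectors with $|v_i|\le\rho/\sqrt p$ for at least $p/2$ indices. If $\eps\le\rho\le1/3$, then $\Omega^\eps\subseteq\mathcal C(\{1,\dots,p\},3\rho)$, the latter set being taken in $\Sph^{p-1}$. By \eqref{eq:vol}, H\"older's inequality and \eqref{eq:comp},
\[
\PP\Big(\min_{v\in\Omega}|Xv|\le\eps\sqrt n\Big)\le C^n\eps^m\sigma(\Omega^\eps)^{b/2}\le C^n\rho^{bp/8}\eps^m.
\]
Fix $\rho$ so small that this is at most $\eps^m$. The theorem is trivial for $\eps>\rho$ once $C\ge1/\rho$, so assume that $t:=\eps/\rho\le1$.

\smallskip\noindent\emph{Reduction to a $(2m-1)\times m$ matrix.}
For a set $J$ of $m$ columns, let $E_J$ be the orthogonal complement of the other columns. Its dimension is $d=2m-1$. Let $W_J$ consist of the projections onto $E_J$ of the columns in $J$.

Suppose that $|Xv|\le\eps m/\sqrt n$ for a unit vector $v\notin\Omega$. At least $p/4$ indices satisfy $\rho/\sqrt p\le|v_i|\le2/\sqrt p$. Since $m\le p/8$, a proportion of at least $8^{-m}$ of all sets $J$ consists of such indices. For each of these sets, $z=v_J/|v_J|$, regarded as a vector in $\RR^m$, belongs to
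\[
\mathcal Z=\big\{z\in\Sph^{m-1}:|z_i|\ge\rho/(2\sqrt m)\text{ for all }i\big\},
\]
and $|W_Jz|\le|Xv|/|v_J|\le t\sqrt m$. Averaging over $J$, we see that such a $v$ exists with probability at most
\begin{equation}\label{eq:W}
8^m\,\PP\Big(\min_{z\in\mathcal Z}|Wz|\le t\sqrt m\Big),
\end{equation}
where $W=W_J$ for one fixed $J$.

\smallskip\noindent\emph{Bound for the smaller matrix.}
Condition on $E=E_J$. The columns of $W$ are i.i.d. By Fourier inversion their density is at most $\Lambda=\int_E\Phi_{\{1,\dots,n\}}$, and $\EE\Lambda\le C^m$ by Proposition~\ref{prop:kernel}. It suffices to bound the conditional probability in \eqref{eq:W} by $C^m\Lambda t^m$. For $m=1$ this is immediate.

For $m\ge2$, write $W=(W_1,W_2)$, where each part has at least $m/3$ columns. Applying \eqref{eq:BC} to the columns outside $W_l$, we get
\[
\PP\big(|Wz|\le3t\sqrt m\ \big|\ W_l\big)\le C^m\Lambda t^{2m-1}\qquad(z\in\mathcal Z,\ l=1,2).
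\]
For unit vectors $y\in E$ and $z$, the variable $\ip y{Wz}$ is a linear form in the entries of $X$ with a unit coefficient vector. The usual net argument therefore gives $\EE\|W\|^m\le(C\sqrt m)^m$. Thus $\PP(\|W_l\|>2^{j-1}\sqrt m)\le C^m2^{-jm}$.

Let $j\ge0$ be the least integer with $\max_l\|W_l\|\le2^j\sqrt m$. On the event in \eqref{eq:W}, some point $z$ of a fixed $2^{-j}t$-net of $\mathcal Z$ satisfies $|Wz|\le3t\sqrt m$. If $j\ge1$, then also $\|W_l\|>2^{j-1}\sqrt m$ for some $l$. The conditional probability is therefore at most
\[
\sum_{j\ge0}C^m(2^j/t)^{m-1}\,2^{-jm}\,\Lambda t^{2m-1}=2C^m\Lambda t^m.\qedhere
\]
\end{proof}

We now show that both exponents in Theorem~\ref{thm:main} are the right ones. Define
\[
r^*(n,p)=\sup\big\{r\ge0:\EE[s_{\min}(X)^{-r}]<\infty\big\}.
\]

\begin{thm}[Moments and their critical order]\label{thm:moments}
Assume that $\alpha>0$.
\begin{enumerate}
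\item[(i)] Fix $r>0$. For all large $n$ and all $2\le p\le n$ with $m>r$,
\[
\EE\Big[\Big(\frac{\sqrt n}{s_{\min}(X)}\Big)^r\Big]+\EE[\kappa(X)^r]\le C_r\Big(\frac nm\Big)^r.
\]
If $p\ge2$ and $m\le r$, both expectations are infinite.
\item[(ii)] Fix $\beta\in(0,\alpha)$. If $n$ is large and $m\le\beta n$, then $r^*(n,p)=n-p+1$.
\item[(iii)] If $p\to\infty$ and $p/n\to\gamma\in[0,1]$, then $r^*(n,p)/n\to\min\{1-\gamma,\alpha\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $r_0=\min\{m,\beta n\}$. Since $\sqrt n-\sqrt{p-1}\ge m/(2\sqrt n)$, integration of Theorem~\ref{thm:main} gives
\[
\EE\big[(\sqrt n/s_{\min}(X))^{r'}\big]\le\frac{r_0}{r_0-r'}\,(Cn/m)^{r'}\qquad(0<r'<r_0).
\]
This proves the lower bounds on $r^*$ in (ii) and (iii). The estimate in (i) follows on taking $r<r'<\lfloor r\rfloor+1$ and using H\"older's inequality with the moments of $\|X\|/\sqrt n$.

For $p\ge2$, let $E$ be the orthogonal complement of the last $p-2$ columns, so that $\dim E=m+1$. Let $w_1,w_2$ be the projections onto $E$ of the first two columns, and let $\vartheta$ be the angle between them. Then
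\begin{equation}\label{eq:angle}
s_{\min}(X)\le|w_1|\sin\vartheta\le\|X\|\sin\vartheta.
\end{equation}
Given $E$, the vectors $w_1,w_2$ are i.i.d., and $|w_1|\le2\sqrt{m+1}$ with probability at least $3/4$. For $\eps\le1$, partition the unit sphere of $E$ into $O_m(\eps^{-m})$ cells of diameter at most $\eps$. By the Cauchy--Schwarz inequality, with probability at least $c_m\eps^m$ both vectors have norm at most $2\sqrt{m+1}$ and point into the same cell. Hence $\EE[s_{\min}(X)^{-m}]=\EE[\kappa(X)^m]=\infty$. This completes (i) and (ii), and shows that $r^*\le m$.

Finally, let $a>\alpha$. In some dimension $p_1$ there are unit vectors $v_j$ and numbers $\eps_j\to0$ with $\PP(|\ip x{v_j}|\le\eps_j)\ge\eps_j^a$. For $p\ge p_1$, it follows that $\PP(s_{\min}(X)\le\eps_j\sqrt n)\ge\eps_j^{an}$. Therefore $r^*\le an$, which completes (iii).
\end{proof}

\begin{remark}
The standardized middle-thirds Cantor law has $\alpha=\log2/\log3$. Indeed, its distribution function is H\"older continuous of that order, and $\PP(|\xi-\xi'|\le C3^{-j})\ge2^{-j}$. The transition then occurs at $\gamma\approx0.369$.
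\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:moments} apply to wide matrices by transposition. They also apply to $X\Sigma^{1/2}$ when the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$.
\end{remark}

For square matrices, Theorem~\ref{thm:main} gives a linear bound at all scales. The next result identifies the constant.

\begin{thm}[Edelman's law at every scale]\label{thm:edelman}
If $\alpha>0$ and $p=n$, then
\[
\sup_{\eps>0}\left|\frac{\PP(\sqrt n\,s_{\min}(X)\le\eps)}{1-e^{-\eps-\eps^2/2}}-1\right|\longrightarrow0\qquad(n\to\infty).
\]
In particular, $\PP(\sqrt n\,s_{\min}(X)\le\eps)\le(1+o(1))\eps$ uniformly in $\eps>0$.
\end{thm}

As in \cite{SSS}, we isolate one column and compare very small scales with a scale at which the limit law is known. Proposition~\ref{prop:kernel} supplies the smoothness needed for this comparison.

\begin{proof}
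Write $P_n(\eps)=\PP(\sqrt n\,s_{\min}(X)\le\eps)$. By \cite[Theorem 1.3]{TV}, $P_n(\eps)\to1-e^{-\eps-\eps^2/2}$ uniformly in $\eps$. It suffices to find, for each small $\delta>0$, constants $\eps_0\in(0,\delta)$ and $n_0$ and numbers $c_n$ such that
\begin{equation}\label{eq:flat}
|P_n(\eps)/\eps-c_n|\le\delta\qquad(0<\eps\le\eps_0,\ n\ge n_0).
\end{equation}
Indeed, evaluation at $\eps_0$ then gives $|c_n-1|\le C\delta$ for large $n$, while the range $\eps\ge\eps_0$ is covered by \cite{TV}.

\smallskip\noindent\emph{Isolating one column.}
Write $X=(B,x)$, let $\nu$ be a unit normal to the columns of $B$, and put
\[
S=\ip x\nu,\qquad V(y)=n^{-1/2}(1+|B^+y|^2)^{1/2},\qquad H=n^{-1/2}(1+\|B^+\|_F^2)^{1/2}.
\]
The identity $X^{-1}=\binom{B^+}{0}+S^{-1}\binom{-B^+x}{1}\nu^\top$, together with $B^+\nu=0$, gives
\[
V(x)/|S|\le\|X^{-1}\|/\sqrt n\le V(x)/|S|+H.
\]
Let $B_1$ be $B$ with one column removed. By interlacing, $\|B^+\|_F^2\le\|B^+\|^2+\|B_1^+\|_F^2$. Theorem~\ref{thm:main} gives $\PP(\|B^+\|>t\sqrt n)\le Ct^{-2}$. The quantity $\|B_1^+\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Proposition~\ref{prop:kernel} with $d=3$ shows that its mean is at most $Cn$. Hence $\PP(H>t)\le Ct^{-2}$.

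Put $G_n(\eps)=\PP(|S|\le\eps V(x))$. Discarding the event $H>\eps^{-2/3}$, we find for $\eps<1$ that
\[
G_n(\eps)\le P_n(\eps)\le G_n\big(\eps/(1-\eps^{1/3})\big)+C\eps^{4/3}.
\]
Since $P_n(\eps)\le C\eps$, it is enough to prove \eqref{eq:flat} for $G_n$.

\smallskip\noindent\emph{Reserving coordinates for smoothing.}
Fix $\eta\in(0,1)$ and an integer $N\ge4$. Partition the indices into a set $I$ of size $\lceil n/N\rceil$ and two sets $I_1,I_2$ of size at least $n/3$. For each of these sets $J$, put
\[
\Lambda_J=\int_\RR\Phi_J(t\nu)\,dt,\qquad\Gamma_J=\int_\RR(1+|t|)^4\Phi_J(t\nu)\,dt.
\]
Given $B$, the variable $\ip{x_J}\nu$ has a density $f_J\le\Lambda_J$ with Lipschitz constant at most $\Gamma_J$. H\"older's inequality gives $\Lambda_J^3\le C\Gamma_J$. By Proposition~\ref{prop:kernel}, $\EE\Gamma_I\le C_N$, and $\Lambda=\Lambda_{I_1}+\Lambda_{I_2}$ satisfies $\EE\Lambda^3\le C$. In this proof, only the constants written $C_N$ depend on $N$.

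Set $V_0=V(x_{I_1\cup I_2})$, $V_l=V(x_{I_l})$ for $l=1,2$, and $\Delta=n^{-1/2}|B^+x_I|$. Then $|V(x)-V_0|\le\Delta$ and $V_0\le V_1+V_2$. Given $B$, each of $V_0,V_1,V_2,\Delta$ has second moment at most $H^2$, so all four are bounded in $L^{7/4}$. Consider the event
\[
\mathcal B=\{\Delta>\eta,\ |S|\le\eps(V_0+\Delta)\}.
\]
On this event $|S|\le\eps(2V_l+\Delta)$ for some $l\in\{1,2\}$. Integrating first over the coordinates in $I_{3-l}$ and then using H\"older's inequality gives
\[
\PP(\mathcal B)\le2\eps\sum_{l=1}^2\EE\big[\Lambda(2V_l+\Delta)\one\{\Delta>\eta\}\big]\le C\eps\,\PP(\Delta>\eta)^{2/21}.
\]
The rows of $B$ are exchangeable, so $\EE[\Delta^2/H^2]\le\#I/n\le2/N$. Splitting at $H=N^{1/4}$ yields $\PP(\Delta>\eta)\le C\eta^{-2}N^{-1/2}$. We can therefore fix $N=N(\eta)$ so that $\PP(\mathcal B)\le\eta\eps$. With $U_\pm=\max\{V_0\pm\eta,0\}$, it follows that
\[
\PP(|S|\le\eps U_-)-\eta\eps\le G_n(\eps)\le\PP(|S|\le\eps U_+)+\eta\eps.
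\]

\smallskip\noindent\emph{Comparison of scales.}
Neither $U_\pm$ nor $S_0=S-\ip{x_I}\nu$ involves the coordinates in $I$. Integrating over these coordinates, we obtain
\begin{align*}
\left|\frac{\PP(|S|\le\eps U_\pm)}{2\eps}-\EE[U_\pm f_I(-S_0)]\right|
&\le\EE\big[U_+\min\{\Lambda_I,\eps U_+\Gamma_I\}\big]\\
&\le C\eps^{1/13}\,\EE\big[U_+^{14/13}\Gamma_I^{5/13}\big]\le C_N\eps^{1/13}.
\end{align*}
Given $B$, the density of $S_0$ is at most $\Lambda$, so $\EE f_I(-S_0)\le\EE\Lambda\le C$. Thus $c_n=2\EE[V_0f_I(-S_0)]$ satisfies
\[
|G_n(\eps)/\eps-c_n|\le C\eta+C_N\eps^{1/13}.
\]
Choosing first $\eta$ and then $\eps_0$ proves \eqref{eq:flat} for $G_n$.
\end{proof}

\section{Applications to High-Dimensional Statistics: Gram Matrices near the Interpolation Threshold}\label{sec:app}

The preceding results are uniform in $p$. They therefore describe the double descent peak itself, including the range in which $n-p$ stays bounded.

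\subsection{Expected prediction risk of least squares}

Consider the model $Y=X\Sigma^{1/2}\theta+e$, where $\Sigma$ is any positive definite matrix and $e\sim\mathcal N(0,I_n)$ is independent of $X$. The least squares estimator has expected prediction risk
\[
R(n,p)=\EE\big|\Sigma^{1/2}(\hat\theta-\theta)\big|^2=\EE\operatorname{tr}\big[(X^\top X)^{-1}\big].
\]
By \cite[Theorem 1]{Mourtada}, this is also the minimax risk. For Gaussian $X$ and $p\le n-2$ it equals $p/(n-p-1)$.

\begin{thm}[Universality of the mean prediction risk]\label{thm:ols}
If $\alpha>0$, then
\[
\max_{1\le p\le n-2}\left|\frac{n-p-1}{p}\,R(n,p)-1\right|\longrightarrow0\qquad(n\to\infty).
\]
Moreover, $R(n,n-1)=R(n,n)=\infty$ for $n\ge3$.
\end{thm}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:moments}(i). Write $X=(B,x)$, and let $E$ be the orthogonal complement of the columns of $B$. Then $\dim E=m$ and $R(n,p)=p\,\EE|P_Ex|^{-2}$. We must show that $(m-2)\EE|P_Ex|^{-2}\to1$ along every sequence with $m\ge3$.

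For large $n$ we have $\PP(|P_Ex|\le\eps\sqrt m)\le(C\eps)^3$. If $m\le c_0n$, this follows from Proposition~\ref{prop:kernel}, which gives the bound $(C\eps)^m$. Otherwise it follows from \eqref{eq:crude}, because $|P_Ex|\ge s_{\min}(X)$. Hence the variables $m/|P_Ex|^2$ are uniformly integrable. After passing to a subsequence, either $m\to\infty$ or $m$ is constant.

Given $E$, the variable $|P_Ex|^2$ has mean $m$ and variance at most $Cm$. If $m\to\infty$, then $m/|P_Ex|^2\to1$ in probability, and the claim follows.

Now let $m$ be constant. We use a standard delocalization argument; compare \cite{TV}. Fix a small $\eta>0$ and put $k=\lceil\eta n\rceil$. Let $b_i$ be the $i$th row of $B$, and let $B_{-i}$ be $B$ without this row. Let $\Pi_i$ project onto the right singular vectors of $B_{-i}$ belonging to its $k$ smallest singular values. Every unit vector $u\in E$ satisfies $B^\top u=0$, and hence
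\[
|u_i|\,|\Pi_ib_i|\le\|B_{-i}\Pi_i\|.
\]
The right-hand side is at most the $k$th smallest singular value of $B$. By the Marchenko--Pastur law, this is at most $C\eta\sqrt n$ with probability tending to one, where $C$ is absolute. Since $b_i$ is independent of $\Pi_i$, the Hanson--Wright inequality \cite{Vershynin} gives $\min_i|\Pi_ib_i|\ge\sqrt k/2$ with probability at least $1-2ne^{-ck}$. Thus $\max_i|P_Ee_i|\le C\sqrt\eta$ with probability tending to one, where $e_i$ are the coordinate vectors.

As $\eta$ is arbitrary, Lindeberg's theorem, applied conditionally on $E$, shows that $|P_Ex|^2$ converges in distribution to $\chi_m^2$. Uniform integrability gives $\EE|P_Ex|^{-2}\to1/(m-2)$.
\end{proof}

\subsection{Expected iteration complexity of gradient descent}

Let $T_\delta$ be the worst-case number of gradient descent steps needed to reduce the objective gap of a Gram linear system by a factor $\delta\in(0,1)$. The step size is the reciprocal of the largest eigenvalue. It is shown in \cite[Section 3.3]{SKS} that
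\[
\tfrac12(\kappa(X)^2-1)\log(1/\delta)\le T_\delta\le\kappa(X)^2\log(1/\delta)+1.
\]
For $\alpha>0$ and large $n$, Theorem~\ref{thm:moments} shows that $\EE T_\delta$ is finite exactly when $n-p\ge2$. In that case $\EE T_\delta\le C(n/m)^2\log(1/\delta)+1$.

\section{The H\"older Condition: Necessity and Limitations}\label{sec:lim}

We now drop the assumption $\alpha>0$ and show that it cannot be weakened.

\begin{prop}\label{prop:iff}
For a sub-Gaussian law with mean zero and variance one, the following are equivalent.
\begin{enumerate}
\item[(a)] The distribution function is H\"older continuous of some positive order.
\item[(b)] For $p=n$ and all large $n$, the estimate \eqref{eq:RV} holds for all $\eps>0$ without the term $e^{-cn}$.
\item[(c)] The conclusion of Theorem~\ref{thm:edelman} holds.
\item[(d)] The conclusion of Theorem~\ref{thm:ols} holds.
\item[(e)] $\EE[s_{\min}(X)^{-r}]<\infty$ for some $r>0$ and some $n\ge p\ge2$.
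\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:alpha}, (a) means that $\alpha>0$, so it implies (b), (c) and (d). Each of these implies (e). If (e) holds, comparison of the first two columns gives
\[
Q(\xi,\eps/2)^{2n}\le\PP(|\xi-\xi'|\le\eps)^n\le\PP(s_{\min}(X)\le\eps\sqrt n)\le(\eps\sqrt n)^r\,\EE[s_{\min}(X)^{-r}].
\]
This is (a), with order $r/(2n)$.
\end{proof}

\begin{remark}
The condition suggested in \cite{SKS}, a density that is bounded near the origin, is thus neither necessary nor sufficient. The Cantor law has no density, while a failure of H\"older continuity anywhere on the line makes all negative moments infinite for $p\ge2$.
\end{remark}

\begin{remark}
Below the transition, Theorem~\ref{thm:moments} determines $r^*$ only up to $o(n)$. We also obtain no explicit value of $n_0$, since the constants in \cite{OSS} are not explicit. Some lower bound on $n$ is needed: for a self-similar Cantor law of dimension $a$, two nearly equal columns already force $r^*\le an$.
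\end{remark}

\subsection{Connection to the sum--product phenomenon}

Let $\mathbb F\subseteq\RR$ be a Borel subfield of positive Hausdorff dimension. By Frostman's lemma, it carries a symmetric, compactly supported law with a H\"older continuous distribution function. Take a large square matrix with entries from this law. Theorem~\ref{thm:main}, after rescaling, and \eqref{eq:angle} give $\PP(\sin\vartheta\le\eps)\le C_n\eps$. By Fatou's lemma,
\[
\liminf_{\eps\to0}\eps^{-1}\PP(\sin\vartheta\le\eps\mid E)<\infty\qquad\text{almost surely}.
\]
The conditional law of the direction of $w_1$ therefore has a square integrable density. However, the plane $E$ has a basis with coordinates in $\mathbb F$, and the slope of $w_1$ in this basis lies in $\mathbb F\cup\{\infty\}$. So $\mathbb F$ has positive Lebesgue measure and equals $\RR$.

Theorem~\ref{thm:main} thus contains the subfield case of the theorem of Edgar and Miller \cite{EM}. This also explains why it has no direct complex analogue. The field $\mathbb C$ has the subfield $\RR$, and real entries give a tail of order $\eps$ in place of the complex Gaussian order $\eps^2$.

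\appendix
\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:alpha}}\label{app:alpha}

If the distribution function is H\"older continuous of order $a$, then \eqref{eq:SB} follows by conditioning on all coordinates except one with $|v_i|\ge p^{-1/2}$.

Let $0<a<\alpha$ and $\mu_j=\PP(j\eps\le\xi<(j+1)\eps)$. By \eqref{eq:SB} with $p=2$,
\[
\sum_j\mu_j^2\le\PP(|\xi-\xi'|\le\eps)\le C\eps^a.
\]
For $\eps\le1$ the sum is at least $c\eps$, because $\PP(|\xi|\le2)\ge3/4$. Hence $\alpha\le1$. Also $\mu_j\le C\eps^{a/2}$, which is the asserted H\"older bound. The displayed estimate holds equally for $u\xi$ when $|u|\ge1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:pair}
Q(u\xi+\xi',\eps)\le C\eps^a\qquad(|u|\ge1).
\end{equation}
The integral in \eqref{eq:L2} is at most $\sqrt{2\pi}\,T\,\EE e^{-T^2(\xi-\xi')^2/2}\le CT^{1-a}$. This proves \eqref{eq:L2}.

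It remains to prove uniformity in $p$. Order the coordinates of $v\in\Sph^{p-1}$ by decreasing modulus, and extend them by zeros. Put $s_j^2=\sum_{i\ge j}v_i^2$ and $Z_j=\sum_{i\ge j}v_ix_i$. We first show that
\begin{equation}\label{eq:tailQ}
Q(Z_j,\eps)\le C(\eps/s_{j+1})^a\qquad\text{if }s_{j+1}>0.
\end{equation}
Consider the pairs $(i,i+1)$ with $i=j,j+2,\dots$ and $v_{i+1}\ne0$. Let $w^2$ be the sum of $v_{i+1}^2$ over these pairs, so that $w^2\ge s_{j+1}^2/2$, and put $\delta=\eps/w$. To each $v_ix_i+v_{i+1}x_{i+1}$, add an independent variable uniform on $[-\delta|v_{i+1}|,\delta|v_{i+1}|]$. By \eqref{eq:pair}, the result has density at most $C\delta^{a-1}/|v_{i+1}|$. If $U$ is the sum of the added variables, \eqref{eq:BC} gives $\MM(Z_j+U)\le C\delta^{a-1}/w$. Since $\PP(|U|\le\eps)\ge2/3$, we get $Q(Z_j,\eps)\le6\eps\,\MM(Z_j+U)\le C\delta^a$, which is \eqref{eq:tailQ}.

Fix an integer $N\ge3$, and let $\eps$ be so small that $h=\eps^{1/N}\le1/2$. Let $j$ be the first index for which $s_j\le\eps$ or $s_{j+1}\ge hs_j$. Then $j\le N+1$. Put $Y=\sum_{i<j}v_ix_i$. If $j>1$, then $|v_1|\ge1/2$, and \eqref{eq:SB} in dimension $N$ gives $\PP(|Y|\le r)\le Cr^a$. Also $\PP(|Z_j|>s_j/h)\le Ch^N=C\eps$ by Markov's inequality.

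If $s_j\le\eps$, then $j>1$, and $\PP(|Y+Z_j|\le\eps)\le C\eps+C(\eps/h)^a$. Otherwise, \eqref{eq:tailQ} gives
\[
\PP(|Y+Z_j|\le\eps)\le C\eps+\PP(|Y|\le2s_j/h)\,Q(Z_j,\eps)\le C\eps+C\Big(\frac{s_j}h\Big)^a\Big(\frac{\eps}{hs_j}\Big)^a.
\]
This is also valid for $j=1$, since then $s_j/h\ge1$. In both cases the probability is at most $C\eps^{a(1-2/N)}$, with $C$ independent of $p$. Since $a<\alpha$ and $N$ are arbitrary, the proof is complete.\qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

For a probability measure $\mu$ on $\RR$, let $\mu_\delta$ be its convolution with a fixed compactly supported approximate identity at scale $\delta$. Put $I_s^\delta(\mu)=\iint|y-z|^{-s}\,d\mu_\delta(y)\,d\mu_\delta(z)$. We use the following result in the case of three factors.

\begin{thm}[{\cite[Theorem 1.5]{OSS}}]\label{thm:OSS}
Let $s_1,s_2,s_3\in(0,1]$ with $s_1+s_2+s_3>1$. There are $\delta_0,\eps_0,\tau_0\in(0,1]$ such that the following holds for $0<\delta\le\delta_0$. If $\mu_1,\mu_2,\mu_3$ are probability measures on $[-1,1]$ with $I^\delta_{s_i}(\mu_i)\le\delta^{-\eps_0}$, then
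\[
\left|\int e^{-2\pi ity_1y_2y_3}\,d\mu_1(y_1)\,d\mu_2(y_2)\,d\mu_3(y_3)\right|\le|t|^{-\tau_0}\qquad(\delta^{-1}\le|t|\le2\delta^{-1}).
\]
\end{thm}

This theorem assumes non-concentration of all three measures over a range of scales. By \cite[Example 1.17]{OSS}, single-scale assumptions on all three would not suffice. In our application, two of the factors are arbitrary sets about which only the size is known. The next lemma shows that regularity of the third factor is enough.

\begin{lem}[Averages over arbitrary product sets]\label{lem:bilinear}
For every $b\in(0,\alpha)$ there are $\tau,C>0$ such that, for $R\ge1$ and all $R^{-1}$-separated sets $A,B\subset[1,2)$,
\[
\sum_{y\in A}\sum_{z\in B}|\phi(Ryz)|\le CR^{-\tau}\,\#A\,\#B+CR^{1-b}.
\]
\end{lem}

\begin{proof}
Fix $a\in(b,\alpha)$, and put $\eta=(a-b)/14$ and $s_0=1-a+\eta<1$. Choose an integer $g\ge2$ with $1+\log g\le g^\eta$. We may assume that $R$ is large. Let $R_1=g^L$ be the least power of $g$ that is at least $R$. An interval of \emph{generation} $j$ is a half-open $g$-adic subinterval of $[1,2)$ of length $g^{-j}$. Each interval of generation $L$ contains at most one point of $A$ and at most one point of $B$.

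\smallskip\noindent\emph{Reduction to uniform sets.}
We begin with a standard regularization; compare \cite{Bourgain,KS}. Call a set \emph{uniform} if, for each $j<L$, all intervals of generation $j$ that meet it have the same number of children that meet it. Every nonempty subset of $A$ has a uniform subset of relative size at least $(1+\log g)^{-L}\ge R_1^{-\eta}$. To see this, prune from generation $L-1$ to generation $0$. If $n_d$ intervals of the current generation have at least $d$ surviving children, choose $d$ maximizing $dn_d$. Keep exactly $d$ children in each of these intervals, and delete everything else. Since $dn_d\ge(1+\log g)^{-1}\sum_{d'}n_{d'}$, the claim follows.

Repeated extraction partitions $A$ into uniform sets of size at least $R_1^{-2\eta}\#A$ and a remainder of size at most $R_1^{-\eta}\#A$. Do the same for $B$. The remainders contribute at most $2R_1^{-\eta}\#A\,\#B$, and the lemma is trivial if $\#A\,\#B\le R_1^{1-b}$. We may thus assume that $A$ and $B$ are uniform, with
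\begin{equation}\label{eq:size}
\#A\,\#B\ge R_1^{1-b-4\eta},
\end{equation}
and prove that the average of $|\phi(Ryz)|$ over $A\times B$ is at most $CR^{-\tau}$.

\smallskip\noindent\emph{Pieces of prescribed dimension.}
Let $N_j$ be the number of intervals of generation $j$ that meet $A$. For $s\in[0,1]$, let $j_A(s)$ be the least minimizer of $N_jg^{-js}$ over $0\le j\le L$, and put $f_A(s)=1-j_A(s)/L$. The function
\[
s\longmapsto L^{-1}\log_g\min_j\big(N_jg^{(L-j)s}\big)
\]
is concave and piecewise linear, with supporting slope $f_A(s)$ at $s$. It equals $0$ at $s=0$ and $\log\#A/\log R_1$ at $s=1$. Hence $f_A$ is nonincreasing. Defining $f_B$ in the same way, we obtain from \eqref{eq:size} that
\begin{equation}\label{eq:profile}
\int_0^1\big(f_A(s)+f_B(s)\big)\,ds\ge1-b-4\eta.
\end{equation}

The \emph{$s$-pieces} of $A$ are its nonempty intersections with the intervals of generation $j=j_A(s)$. These intervals have length $R_1^{f_A(s)-1}$. For $j\le j'\le L$, an interval of generation $j'$ contains at most the proportion $N_j/N_{j'}\le g^{-(j'-j)s}$ of a piece. So each piece has at least $R_1^{sf_A(s)}$ points. Moreover, after its interval is rescaled to $[0,1)$, the uniform measure on the piece gives mass at most $Ct^s$ to every interval of length $t\ge R_1^{-f_A(s)}$.

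\smallskip\noindent\emph{Case 1: $f_A(s_0)\ge\eta$ or $f_B(s_0)\ge\eta$.}
By symmetry assume the former, and put $\rho=R_1^{f_A(s_0)}$. Fix $z\in B$ and an $s_0$-piece $P$ of $A$. The numbers $Ryz$, for $y\in P$, are $1$-separated and lie in an interval of length $2\rho$. Since $\phi$ is $1$-Lipschitz, $|\phi(t)|^3\le4\int_{t-1/2}^{t+1/2}|\phi|^2$. By \eqref{eq:L2},
\[
\frac1{\#P}\sum_{y\in P}|\phi(Ryz)|^3\le C\rho^{1-a-s_0}\le CR^{-\eta^2}.
\]
H\"older's inequality and averaging over $P$ and $z$ finish this case.

\smallskip\noindent\emph{Case 2: $f_A(s_0)<\eta$ and $f_B(s_0)<\eta$.}
By monotonicity and \eqref{eq:profile},
\[
\int_0^{s_0}\big(f_A(s)+f_B(s_0-s)\big)\,ds\ge1-b-6\eta=s_0+7\eta.
\]
The integrand is at most $2$. If it were below $1+\eta$ throughout $[\eta,s_0-\eta]$, the integral would be at most $s_0+5\eta$. Hence there are $s,s'\ge\eta$ with
\[
s+s'=s_0,\qquad f_A(s)+f_B(s')\ge1+\eta.
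\]
Put $r=R_1^{f_A(s)-1}$, $r'=R_1^{f_B(s')-1}$ and $\rho=Rrr'$. Then
\[
R_1^\eta/g\le\rho\le\min\{R_1^{f_A(s)},R_1^{f_B(s')}\}.
\]
Let $y,y'$ be uniform on an $s$-piece of $A$, let $z,z'$ be uniform on an $s'$-piece of $B$, and let $\zeta=\xi-\xi'$, all independent. Put $U=(y-y')/r$ and $V=(z-z')/r'$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\big(\EE|\phi(Ryz)|^2\big)^4=\big|\EE e^{iRyz\zeta}\big|^4\le\big|\EE e^{iR(y-y')z\zeta}\big|^2\le\EE e^{i\rho UV\zeta}.
\end{equation}

Round $s,s'$ down to multiples $s_1,s_2$ of $\eta/4$, and put $s_3=a$. These numbers lie in $(0,1)$, and their sum is at least $1+\eta/2$. Only finitely many triples occur, so we may use the same $\delta_0,\eps_0,\tau_0$ in Theorem~\ref{thm:OSS} for all of them. Set $K=\rho^{\eps_0/2}$ and $\delta=2\pi/(\rho K)$. Let $\mu_1,\mu_2$ be the laws of $U,V$, and let $\mu_3$ be the law of $\zeta/K$ given $|\zeta|\le K$.

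Each $\mu_i$ is supported in $[-1,1]$ and gives mass at most $CKt^{s_i}$ to every interval of length $t\in[\delta,1]$. For $i=1,2$, this follows from the property of the pieces, because $Kt\ge1/\rho$. For $i=3$ it follows from \eqref{eq:L2}. Summing over dyadic distances gives
\[
I_{s_i}^\delta(\mu_i)\le CK\log(1/\delta)\le\delta^{-\eps_0}
\]
for large $R$. By Theorem~\ref{thm:OSS} and Chebyshev's inequality, the right-hand side of \eqref{eq:CS} is at most $\delta^{\tau_0}+2K^{-2}\le CR^{-c}$. Averaging over the pairs of pieces completes the proof.
\end{proof}

We now deduce Lemma~\ref{lem:block}. Fix $a\in(b,\alpha)$ and apply Lemma~\ref{lem:bilinear} with $a$ in place of $b$. For measurable $w:[1,2)\to[0,1]$, define
\[
\mathcal Tw(u)=\int_1^2w(t)|\phi(tu)|\,dt.
\]
This function is even and satisfies $\mathcal Tw\le\|w\|_1\le1$.

Given measurable $A,B\subseteq[1,2)$, apply Lemma~\ref{lem:bilinear} to their intersections with two translates of $R^{-1}\mathbb Z$, and average over both translates. Then let $A$ run over the superlevel sets of $w$ and integrate. For $R\ge1$ this gives
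\[
\int_B\mathcal Tw(Rz)\,dz\le C_1R^{-\tau}\|w\|_1\operatorname{Leb}(B)+C_1R^{-1-a}.
\]
Take $B=\{z\in[1,2):\mathcal Tw(Rz)>2C_1R^{-\tau}\|w\|_1\}$. The first term on the right is then at most half of the left-hand side, so the latter is at most $2C_1R^{-1-a}$. Fix an integer $M\ge2/\tau$. Treating $B$ and its complement separately, we obtain
\[
\int_R^{2R}(\mathcal Tw)^{M+1}\le2C_1R^{-a}\|w\|_1^M+R\big(2C_1R^{-\tau}\|w\|_1\big)^{M+1}\le CR^{-a}\|w\|_1^M.
\]
Sum over dyadic ranges, and use $\mathcal Tw\le\|w\|_1$ both for $|u|\le1$ and to raise the exponent. It follows that
\begin{equation}\label{eq:smooth}
\int_{|u|\ge R}\mathcal Tw(u)^{l+1}\,du\le CR^{-a}\|w\|_1^l\qquad(R>0,\ l\ge M).
\end{equation}

For $k\ge2$ and $u\in\RR^k$, put $F(u)=\int_1^2\prod_{i=1}^k|\phi(tu_i)|\,dt$. Integrating out $u_k,\dots,u_1$ in turn with \eqref{eq:smooth} gives
\[
\int_{\min_i|u_i|\ge R}F^{k+M}\le(CR^{-a})^k.
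\]
On the same domain, $F\le CR^{-a}$ by \eqref{eq:L2} and the Cauchy--Schwarz inequality applied to two of the factors. Since $M$ does not depend on $k$, we can choose $k$ so large that $q=k/(1-b)$ satisfies $q\ge k+M$ and $(a-b)q>aM$. Then
\[
\int_{\min_i|u_i|\ge R}F^q\le(CR^{-a})^{q-M}.
\]
Using $q-k=bq$, we conclude that, for $T\ge1$ and $h\in(0,1)$,
\[
\int_{\min_i|u_i|\ge h}\big(TF(Tu)\big)^q\,du\le T^{q-k}\big(C(hT)^{-a}\big)^{q-M}\le(C/h)^q\,T^{\,aM-(a-b)q}.
\]
Finally, Fourier inversion gives
\[
\pi\,\MM(\ip xu)\le1+\sum_{j\ge0}2^jF(2^ju).
\]
The exponent of $T$ above is negative. Minkowski's inequality on $\{h\le|u_i|\le1\text{ for all }i\}$ therefore bounds the $L^q$ norm of $\MM(\ip xu)$ by $C/h$.\qed

\end{document}
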